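\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{leftmargin=8mm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\pnorm}[2]{\lVert#1\rVert_{#2}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Inference for bivariate unimodal densities]{Limit distributions and confidence intervals for bivariate unimodal densities and other quasi-concave models}
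\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{limit distribution theory, confidence interval, excess mass, convex level sets, Wilks phenomenon, shape constraints}
\subjclass[2020]{62E20, 62G07, 62G15}

\begin{abstract}
Deng, Han and Zhang \cite{DHZ} obtained tuning-free confidence intervals for coordinate-wise monotone functions from an explicit max-min formula. We study the coordinate-free constraint that all level sets are convex, where no such formula is available. Let $f_0$ be a density on $\R^2$ with convex level sets. Suppose that at $x_0$ it is positive and twice differentiable, with non-zero gradient and a level curve of non-zero curvature $\kappa$. Let $\hat f_n(x_0)$ be the first level at which Hartigan's convex excess mass set omits $x_0$; on the half line this recipe gives the Grenander estimator. We prove that
\begin{align*}
n^{2/7}\big(\hat f_n(x_0)-f_0(x_0)\big)\rightsquigarrow \big(f_0(x_0)^2\,\kappa\,\pnorm{\nabla f_0(x_0)}{}^3/2\big)^{1/7}\cdot\Z
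\end{align*}
for a universal random variable $\Z$, and that this scaling is locally minimax. Near $x_0$, Hartigan's rescaled contour converges to a parabola plus a universal stationary process.

A statistic of likelihood ratio type has a continuous limit law with no nuisance parameter. Its inversion gives affine equivariant confidence intervals that need no bandwidth and have, at each such $f_0$ and $x_0$, asymptotically exact level and length of the optimal order. We also prove the Hausdorff rate $(\log n/n)^{2/7}$ conjectured by Hartigan when the whole level curve is regular, and we extend the pointwise theory to bivariate quasi-concave regression with random design.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

One attraction of shape constraints is that they allow nonparametric inference without a bandwidth. How far this has been achieved depends on the constraint.
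\begin{itemize}
\item (\emph{Univariate constraints}) The Grenander estimator \cite{Gre} has a cube root limit \cite{PR}. Its nuisance parameter can be removed by a likelihood ratio \cite{BW,GJ}, or by the length of the constant piece of the estimator \cite{DHZ}. See \cite{DHS} for convexity constraints, and \cite{MSK} for isotonic regression with unknown flatness.
\item (\emph{Coordinate-wise monotonicity}) Han and Zhang \cite{HZ} found the limit law of the block max-min estimator, and Deng, Han and Zhang \cite{DHZ} made it pivotal. Conservative intervals and bands are studied in \cite{KK,DMS}, and additive models in \cite{Ren}.
\item (\emph{Convex level sets}) Following Sager \cite{Sag}, Hartigan \cite{Har} estimated a contour of a bivariate density by maximizing the excess mass over all convex sets; see also \cite{MS}. Polonik \cite{Pola} proved the rate $n^{-2/7}$ for the area of the symmetric difference, and Tsybakov \cite{Tsy} studied minimax rates. Polonik \cite{Polb,Polc} also stacked these sets into a multivariate Grenander estimator, the \emph{silhouette}. Limit laws are known when the maximum is taken over ellipsoids \cite{Nol}, or over other classes small enough to give the rate $n^{-1/3}$ \cite{BE}. Risk bounds for the regression model are given in \cite{MPJM}.
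\end{itemize}
To our knowledge, no limit law is known for Hartigan's estimator over the full class of convex sets, or for a density estimator built from it.

Deng, Han and Zhang ask whether the likelihood method of Banerjee and Wellner \cite{BW} extends to several dimensions. They note the lack of a limit theory for the global optimizer, and work with block estimators instead. Their solution has two ingredients. The max-min formula reduces the problem to a Gaussian field with finitely many parameters, and rescaling the axes removes the unknown derivatives. Here we keep the second ingredient, with all affine maps in place of diagonal ones, and we do without the first.

Let $X_1,\ldots,X_n$ be i.i.d.\ with a density $f_0$ on $\R^2$ that is \emph{unimodal}, meaning that $\{f_0>t\}$ is convex for every $t$. Let $\cC$ be the class of compact convex subsets of $\R^2$, including $\emptyset$. The empirical excess mass is
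\begin{align}\label{def:H}
H_n(C,t)\equiv\Prob_n(C)-t\abs{C},\qquad C\in\cC,\ t\ge0,
\end{align}
and Hartigan's estimator $\hat C_n(t)$ is any measurably chosen maximizer. The likelihood is unbounded over unimodal densities. However, the identity
\begin{align}\label{eqn:layer}
\sum_{i=1}^n\log f(X_i)-n\int f=n\int_0^\infty\big\{H_n(\{f>t\},t)-\mathbf 1_{t<1}\big\}\frac{\dd t}{t}
\end{align}
shows that the sets $\hat C_n(t)$ maximize its Poisson form one level at a time.

We record by how much the optimization prefers to include a point $x$:
\begin{align}\label{def:G}
G_n(t,x)\equiv\max_{C\in\cC:\,x\in C}H_n(C,t)-\max_{C\in\cC:\,x\notin C}H_n(C,t).
\end{align}
Each maximum reduces to finitely many convex hulls, so $G_n$ is continuous and piecewise linear in $t$. Define
\begin{align}\label{def:f}
\hat f_n(x)\equiv\inf\{t\ge0:G_n(t,x)\le0\},\qquad S_n(t)\equiv\min_{0\le t'\le t}G_n(t',x_0).
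\end{align}
The set $\{\hat f_n\ge t\}$ is the intersection of all maximizers at levels below $t$. Hence $\hat f_n$ is unimodal, although it need not integrate to one. When the maximizers are nested, it is the silhouette. In view of \eqref{eqn:layer}, our statistic for the hypothesis $f_0(x_0)=m$ is
\begin{align}\label{def:Lambda}
\Lambda_n(m)\equiv2n\int_m^{\hat f_n(x_0)}S_n(t)\frac{\dd t}{t}\ \ge0 .
\end{align}

Suppose that $f_0$ is positive and twice differentiable at $x_0$, with non-zero gradient and a level curve of non-zero curvature. Our main results are
\begin{align}\label{eqn:main}
n^{2/7}\big(\hat f_n(x_0)-f_0(x_0)\big)\rightsquigarrow K(f_0,x_0)\cdot\Z,\qquad \Lambda_n\big(f_0(x_0)\big)\rightsquigarrow\K,
\end{align}
together with a functional limit for the boundary of $\hat C_n(f_0(x_0))$ near $x_0$. The laws of $\Z$ and $\K$ are universal and continuous. The constant $K(f_0,x_0)$ involves first and second derivatives, but the confidence interval (CI) obtained from $\Lambda_n$ requires no estimate of either.

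The difficulty is that the contour consists of roughly $n^{1/7}$ arcs, tied to one another by convexity. A global error bound does not control a given arc, and the limiting objective has infinite supremum, so the argmax theorem does not apply. We proceed in three steps.
\begin{enumerate}
\item A deterministic estimate shows that a nearly optimal set which is close to the true contour at one scale remains close at half that scale. This adapts the improvement of flatness method of regularity theory, run down to a microscopic scale as in \cite{AL}.
\item Far along the contour there are stretches where the noise happens to be very small. There, two competing contours can exchange arcs at almost no cost, so the distant data are forgotten. Stretches of small noise play a similar role for randomly forced Burgers and Hamilton--Jacobi equations \cite{EKMS,DS}.
\item Ties are excluded by conditioning on all but one Gaussian coordinate, as in \cite[Lemma 2.6]{KP} and the uniqueness lemma of \cite{DHZ}.
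\end{enumerate}

The results are for two dimensions, the largest in which convex sets form a Donsker class \cite{Dud}. As in \cite{BW,DHZ}, coverage is asymptotic at a fixed $f_0$. We neither find closed forms for the limit laws nor tabulate them.

Section \ref{section:density} states the results for densities, and Section \ref{section:regression} treats regression. All proofs are in the Appendix.

\subsection{Notation}

We write $\abs{D}$ for the area of $D\subset\R^2$, $\Prob_n$ for the empirical measure, and $P$ for the law of one observation. The symbols $\rightsquigarrow$ and $\to_p$ denote weak convergence and convergence in probability. Points of the rescaled plane are written $z=(s,y)$, and
\begin{align*}
B_r\equiv[-r,r]\times[-2r^2,2r^2].
\end{align*}
The \emph{lower boundary} of $C\in\cC$ is the convex function $u_C(s)\equiv\inf\{y:(s,y)\in C\}$. For $\mu:\cC\to\R$ put $\pnorm{\mu}{B}\equiv\sup\{\abs{\mu(D)}:D\in\cC,\ D\subset B\}$. Finally, $x_+\equiv x\vee0$ and $x_-\equiv(-x)_+$.

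\section{Confidence interval: Unimodal densities}\label{section:density}

\subsection{The assumption and the limit problem}

\begin{assumption}\label{assump:density}
The density $f_0$ is unimodal on $\R^2$, $t_0\equiv f_0(x_0)>0$, and for some invertible linear map $A$,
\begin{align}\label{eqn:expansion}
f_0\big(x_0+A(s,y)\big)=t_0+y-s^2+o(\abs{y}+s^2)\quad\text{as }(s,y)\to0 .
\end{align}
\end{assumption}

No smoothness or tail condition is imposed away from $x_0$. With $J\equiv\abs{\det A}$, define
\begin{align}\label{def:omega}
\omega_n\equiv\Big(\frac{t_0}{nJ}\Big)^{2/7}\equiv K(f_0,x_0)\,n^{-2/7},\qquad T_n(s,y)\equiv x_0+A(\omega_n^{1/2}s,\omega_ny).
\end{align}
The expansion \eqref{eqn:expansion} holds if $f_0$ is twice differentiable at $x_0$, $\nabla f_0(x_0)\ne0$, and
\begin{align*}
\kappa\equiv-e^\top\nabla^2f_0(x_0)e/\pnorm{\nabla f_0(x_0)}{}>0
\end{align*}
for a unit vector $e\perp\nabla f_0(x_0)$. Then $J^{-2}=\kappa\pnorm{\nabla f_0(x_0)}{}^3/2$, and $K(f_0,x_0)$ is the constant in the abstract.

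Let $W$ be Gaussian white noise on $\R^2$. Convex subsets of a planar box have $L_2$ bracketing entropy of order $1/\gamma$ at radius $\gamma$ \cite[Corollary 2.7.9]{VW}. So we may take $W$ to be uniformly continuous on the convex subsets of each box, for the distance $\abs{D\triangle D'}$. Put
\begin{align*}
m_\tau(D)\equiv\int_D(y-s^2-\tau)\dd s\dd y,\qquad \M_\tau\equiv m_\tau+W,
\end{align*}
and for integers $L$ with $z\in B_L$, with $D$ ranging over $\cC$,
\begin{align*}
\G^L(\tau,z)\equiv\sup_{z\in D\subset B_L}\M_\tau(D)-\sup_{z\notin D\subset B_L}\M_\tau(D).
\end{align*}
Both suprema are of order $L^5$, but their difference converges.

\begin{proposition}\label{prop:limit}
Statements (1)--(3) hold almost surely.
\begin{enumerate}
\item For every $z$, $\G^L(\cdot,z)$ converges locally uniformly as $L\to\infty$ to a continuous function $\G(\cdot,z)$.
\item If $D_L$ maximizes $\M_0$ over the convex subsets of $B_L$, then $u_{D_L}$ converges locally uniformly to a convex function $\U:\R\to\R$ that does not depend on the choice of maximizers.
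\item The function $\Sb(\tau)\equiv\inf_{\tau'\le\tau}\G(\tau',0)$ is finite and continuous, tends to $\mp\infty$ as $\tau\to\pm\infty$, and has exactly one zero $\Z$.
\end{enumerate}
Moreover, $s\mapsto\U(s)-s^2$ is stationary, and the variables $\U(0)$, $\Z$ and
\begin{align*}
\K\equiv2\int_0^{\Z}\Sb(\tau)\dd\tau
\end{align*}
have continuous distribution functions.
\end{proposition}

\subsection{Limit distribution theory}

Let $\hat u_n$ be the lower boundary of the rescaled set $T_n^{-1}\hat C_n(t_0)$.

\begin{theorem}\label{thm:limit}
Suppose Assumption \ref{assump:density} holds. For every $R>0$, $\hat u_n$ is finite on $[-R,R]$ with probability tending to one, and
\begin{align*}
\big(\omega_n^{-1}(\hat f_n(x_0)-f_0(x_0)),\ \hat u_n\big)\rightsquigarrow(\Z,\U)\quad\text{in }\R\times\ell^\infty([-R,R]).
\end{align*}
\end{theorem}

Both the rate and its dependence on $f_0$ are optimal in the following local minimax sense.

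\begin{proposition}\label{prop:lower}
There is an absolute constant $c_0>0$ with the following property. Under Assumption \ref{assump:density} there are unimodal densities $f_n$, at Hellinger distance $O(n^{-1/2})$ from $f_0$, such that
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \max_{f\in\{f_0,f_n\}}\ \omega_n^{-1}\,\E_f\abs{\hat\theta-f(x_0)}\ge c_0,
\end{align*}
where the infimum is over all estimators.
\end{proposition}

The same method controls the whole contour, at the rate conjectured by Hartigan \cite{Har}; see also the discussion in \cite{Pola}.

\begin{theorem}\label{thm:hausdorff}
Let $f_0$ be a unimodal density on $\R^2$, and let $t_0>0$ be such that $C_0\equiv\{f_0\ge t_0\}$ has non-empty interior. Suppose $f_0$ is $C^2$ near $\partial C_0$, with $\nabla f_0\ne0$ and $\kappa>0$ at every point of $\partial C_0$. Then the Hausdorff distance between $\hat C_n(t_0)$ and $C_0$ is $O_{\mathbf P}\big((\log n/n)^{2/7}\big)$.
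\end{theorem}

\subsection{Pivotal limit distribution theory and the confidence interval}

For $\delta\in(0,1)$ choose $c_\delta$ with $\Prob(\K>c_\delta)=\delta$, which is possible by Proposition \ref{prop:limit}. Since $\Lambda_n(m)$ is convex in $\log m$, the set
\begin{align}\label{def:CI}
\mathcal I_n(c_\delta)\equiv\{m>0:\Lambda_n(m)\le c_\delta\}
\end{align}
is an interval. It is equivariant under invertible affine maps of the data.

\begin{theorem}\label{thm:pivot}
Under Assumption \ref{assump:density}, $\Lambda_n(f_0(x_0))\rightsquigarrow\K$. For every $\delta\in(0,1)$,
\begin{align*}
\lim_{n\to\infty}\Prob\big(f_0(x_0)\in\mathcal I_n(c_\delta)\big)=1-\delta .
\end{align*}
Furthermore, for every $\gamma>0$ there is $\mathfrak g<\infty$, depending only on $\gamma$ and $\delta$, such that
\begin{align*}
\liminf_{n\to\infty}\Prob\big(\mathrm{length}(\mathcal I_n(c_\delta))\le\mathfrak g\,K(f_0,x_0)\,n^{-2/7}\big)\ge1-\gamma .
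\end{align*}
\end{theorem}

In particular, the law of $\K$ can be simulated once, from any density satisfying Assumption \ref{assump:density}.

\subsection{Comparison with the approaches of \cite{BW} and \cite{DHZ} in one dimension}

For a decreasing density on $[0,\infty)$, replace $\cC$ by the intervals $[0,a]$. Then $G_n(\cdot,x_0)$ is non-increasing, so it equals $S_n$, and its zero is the Grenander estimator. The statistic \eqref{def:Lambda} is exactly twice the log likelihood ratio for \eqref{eqn:layer}, as in the method of \cite{BW}.

The slope of $G_n$ at its zero is $-(\hat v-\hat u)$, where $[\hat u,\hat v]$ is the constant piece containing $x_0$. The quadratic approximation to $\Lambda_n(m)$ is therefore
\begin{align*}
n(\hat v-\hat u)\big(\hat f_n(x_0)-m\big)^2/\hat f_n(x_0),
\end{align*}
the square of the pivot in \cite{DHZ}. Both methods thus read the unknown scale from $G_n$. In the plane we prove convergence of $G_n$ but not of its derivative. Whether the slope also gives a pivot there remains open.

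\section{Beyond density estimation: Inference in other quasi-concave models}\label{section:regression}

Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$, and let $f_0(x)\equiv\E[Y|X=x]$.

\begin{assumption}\label{assump:regression}
The covariate $X$ has a density $\pi$ on a bounded convex set $\mathcal X\subset\R^2$, $\E\abs{Y}<\infty$, and $\{x\in\mathcal X:f_0(x)>t\}$ is convex for all $t$. The point $x_0$ is interior to $\mathcal X$, and \eqref{eqn:expansion} holds with $t_0=f_0(x_0)$. The functions $\pi$ and $\sigma^2(x)\equiv\mathrm{Var}(Y|X=x)$ are continuous and positive at $x_0$, and $\E[\abs{Y}^3|X=x]$ is bounded near $x_0$.
\end{assumption}

Replace \eqref{def:H} by $H_n(C,t)\equiv n^{-1}\sum_i(Y_i-t)\mathbf 1_{X_i\in C}$. Define $\hat C_n$, $G_n$, $\hat f_n$ and $S_n$ as before, with levels ranging over $\R$ and an infimum in the definition of $S_n$. Given an estimator $\hat\sigma^2$, put
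\begin{align*}
\Lambda_n(m)\equiv\frac{2n}{\hat\sigma^2}\int_m^{\hat f_n(x_0)}S_n(t)\dd t,\qquad \omega_n\equiv\Big(\frac{\sigma^2(x_0)}{n\pi(x_0)J}\Big)^{2/7},
\end{align*}
and let $m$ range over $\R$ in \eqref{def:CI}. In either model we set $\Lambda_n\equiv0$ if $\hat f_n(x_0)$ is infinite, an event whose probability tends to zero.

\begin{theorem}\label{thm:regression}
Suppose Assumption \ref{assump:regression} holds and $\hat\sigma^2\to_p\sigma^2(x_0)$. Then the conclusions of Theorems \ref{thm:limit} and \ref{thm:pivot} hold with this $\omega_n$, with $K(f_0,x_0)=n^{2/7}\omega_n$, and with the same $\Z$, $\U$ and $\K$.
\end{theorem}

For a function that is both monotone and quasi-concave, as is commonly assumed of production functions, the length $n^{-2/7}$ improves on the length $n^{-1/4}$ obtained in \cite{DHZ} from monotonicity alone. For binary responses one can take $\hat\sigma^2=\hat f_n(x_0)(1-\hat f_n(x_0))$, and for Poisson responses $\hat\sigma^2=\hat f_n(x_0)$. In these two cases the CI again involves no tuning.

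\appendix

\section{Proofs in Section \ref{section:density}}

\subsection{Deterministic estimates}

Call $\mu:\cC\to\R$ a \emph{charge} if $\sum_ia_i\mu(D_i)=0$ whenever the finite sum $\sum_ia_i\mathbf 1_{D_i}$ vanishes identically. Signed measures that are finite on compact sets are charges. If $C\triangle C'\subset B\in\cC$, then
\begin{align}\label{eqn:local}
\mu(C')-\mu(C)=\mu(C'\cap B)-\mu(C\cap B)\le2\pnorm{\mu}{B}.
\end{align}
The \emph{deficit} of $C$ is $\sup_{\cC}\mu-\mu(C)$. Its \emph{deficit in $B$} is the supremum of $\mu(C')-\mu(C)$ over $C'\in\cC$ with $C\triangle C'\subset B$. For $\mu$ bounded above, put
\begin{align*}
V^+(\mu,z)\equiv\sup_{C\ni z}\mu(C),\quad V^-(\mu,z)\equiv\sup_{C\not\ni z}\mu(C),\quad g(\mu,z)\equiv V^+(\mu,z)-V^-(\mu,z).
\end{align*}

The maps $\Phi_{c,a}(s,y)\equiv(s+c,\,y+2cs+c^2+a)$ form a commutative group of area-preserving affine maps, and $m_{\tau+a}(\Phi_{c,a}D)=m_\tau(D)$. The parallelogram $B_r(c,a)\equiv\Phi_{c,a}B_r$ has area $8r^3$ and lies in $B_{r+\abs{c}+\sqrt{\abs{a}}}$. The dilation $(s,y)\mapsto(rs,r^2y)$ maps $B_1$ onto $B_r$ and multiplies $m_0$ by $r^5$.

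For $0<\epsilon'<1$, say that $C$ is \emph{$\epsilon'$-flat in $B_r(c,a)$} if it contains the upper edge of this parallelogram and
\begin{align*}
\abs{u_C(s)-s^2-a}\le\epsilon'r^2\quad\text{for }\abs{s-c}\le r .
\end{align*}
Inside the parallelogram, $C$ is then the region $\{y\ge u_C(s)\}$. We will use the following immediate consequence of the definition.
\begin{itemize}
\item[(R)] Fix $c,a$ and $\epsilon'<\epsilon''<1$. For all large $R$, a set that is $\epsilon'$-flat in $B_R$ is $\epsilon''$-flat in $B_{R'}(c,a)\subset B_R$, where $R'=R-\abs{c}-\sqrt{\abs{a}}$.
\end{itemize}

\smallskip\noindent\emph{Splicing.} Let $C$ be flat in $B_r$. Fix $a\in\R$, $b>0$ and $c_1<c_2$ such that the windows $[c_i-2b,c_i+2b]$ are disjoint and lie in $(-r,r)$. The functions
\begin{align*}
\ell_i(s)\equiv s^2+a+b^2-(s-c_i)^2,\qquad i=1,2,
\end{align*}
are affine. Call a convex function $v$ on $[-r,r]$ \emph{compatible} if $\abs{v(s)-s^2-a}<b^2$ at the six points $c_i,\,c_i\pm2b$. Then $\{v<\ell_i\}$ is an interval that contains $c_i$ and lies in the interior of the $i$-th window. So $v^\flat\equiv v\vee\ell_1\vee\ell_2$ equals $\ell_i$ near $c_i$, and equals $v$ outside the windows.

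If $u_C$ and $v$ are both compatible, the function equal to $v^\flat$ on $[c_1,c_2]$ and to $u_C^\flat$ elsewhere is locally convex, and hence convex. Let $C[v]\in\cC$ have this lower boundary and the same upper boundary as $C$. In every application the new arc lies in $B_r$, so that $C\triangle C[v]\subset B_r$.

\begin{lemma}\label{lem:regularity}
There are absolute constants $0<\eta\le\epsilon\le1/100$ with the following property. Let $\mu$ be a charge, let $0<\rho\le R/2$, and let $C$ be $\epsilon$-flat in $B_R(c,a)$. Suppose that for all $r\in[\rho,R]$, both $\pnorm{\mu-m_a}{B_r(c,a)}$ and the deficit of $C$ in $B_r(c,a)$ are at most $\eta r^5$. Then $C$ is $(\epsilon/2)$-flat in $B_r(c,a)$ for all $r\in[\rho,R/2]$.
\end{lemma}

\begin{proof}
We may take $c=a=0$. Put $h(s)=u_C(s)-s^2$. By scaling and induction, it suffices to assume flatness and the two bounds at $r=1$, and to prove that $\abs{h}\le\epsilon/32$ on $[-1/2,1/2]$. Indeed, this gives $(\epsilon/2)$-flatness at all scales in $[1/4,1/2]$.

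Suppose that $u_C$ is compatible for some $c_1,c_2,b$, with $a=0$. Let $s^2+k(s)$ be the lower boundary of $C[s^2]$. By \eqref{eqn:local},
\begin{align*}
\eta\ge\mu(C[s^2])-\mu(C)\ge\frac12\int_{-1}^1(h^2-k^2)-2\eta .
\end{align*}
Between the windows $k=0$, and beyond them $k=h$. On the windows, whose total length is $8b$, we have $k^2\le h^2+9b^4$. Therefore
\begin{align}\label{ineq:energy}
\int_{c_1+2b}^{c_2-2b}h^2\le72b^5+6\eta .
\end{align}

Fix $\theta\in(0,1)$ with $6240\,\theta^5\le32^{-5/2}$. Take $\epsilon$ small in terms of $\theta$, and put $\eta=\theta^5\epsilon^{5/2}$. First apply \eqref{ineq:energy} with $b=2\sqrt\epsilon$ and $c_2=-c_1=7/8$. This gives $\int_{-3/4}^{3/4}h^2\le2310\,\epsilon^{5/2}$.

Now let $b=\theta\sqrt\epsilon$. The subset of $[-3/4,3/4]$ on which $\abs{h}\ge b^2$ has measure at most $2310\,\theta^{-4}\sqrt\epsilon<1/48$. So we can choose $-c_1,c_2\in[5/8,11/16]$ for which $u_C$ is compatible. A second application of \eqref{ineq:energy} gives
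\begin{align}\label{ineq:small}
\int_{-9/16}^{9/16}h^2\le78\,\theta^5\epsilon^{5/2}.
\end{align}

Finally, let $\abs{s}\le1/2$ and $p=\abs{h(s)}\le\epsilon$. For $0\le x\le\sqrt p/2$, convexity of $u_C$ shows that second differences of $h$ with step $x$ are at least $-2x^2\ge-p/2$. If $h(s)=p$, this gives $h(s+x)+h(s-x)\ge3p/2$. If $h(s)=-p$, it gives $h(s+2x)-2h(s+x)\ge p/2$. In both cases,
\begin{align*}
h(s-x)^2+h(s+x)^2+h(s+2x)^2\ge p^2/20 .
\end{align*}
Integrating over $x$ and using \eqref{ineq:small}, we obtain $p^{5/2}\le80\cdot78\,\theta^5\epsilon^{5/2}$. Hence $p\le\epsilon/32$.
\end{proof}

The constants $\epsilon$ and $\eta$ are fixed from now on. The next lemma starts the induction.

\begin{lemma}\label{lem:start}
There is an absolute constant $\beta_0>0$ with the following property. Let $h$ be locally integrable on $\R^2$, with $\sup_{C\in\cC}\int_Ch=\int h_+<\infty$ and $\abs{h-(y-s^2)}\le\epsilon r^2/4$ on $B_{2r}$. Then every $C\in\cC$ with $\int_Ch\ge\int h_+-\beta_0r^5$ is $(\epsilon/2)$-flat in $B_r$.
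\end{lemma}

\begin{proof}
By scaling, let $r=1$. Put $F^\pm=\{(s,y)\in B_1:\pm(y-s^2)\ge\epsilon/2\}$. On the $(\epsilon/40)$-neighborhood $O^\pm$ of $F^\pm$ we have $\pm h\ge\epsilon/8$.

If $C$ omits a point of $F^+$, it misses a half disc of fixed radius in $O^+$. If $C$ contains $F^+$ and a point of $F^-$, it contains a homothetic copy of $F^+$, with a fixed ratio, inside $O^-$. In either case
\begin{align*}
\int h_+-\int_Ch=\int_{C^c}h_++\int_Ch_-
\end{align*}
exceeds an absolute constant $\beta_0$. In the remaining case $C$ contains $F^+$ and misses $F^-$, so it is $(\epsilon/2)$-flat.
\end{proof}

\begin{lemma}\label{lem:levels}
Let $\mu$ be a charge that is bounded above, and let $0<\rho=\sqrt{\abs{\tau}}\le\epsilon R$. Suppose that $\pnorm{\mu-m_\tau}{B_r}\le\eta r^5/32$ for $\rho\le r\le R$, and that every set of deficit at most $\eta\rho^5$ is $(\epsilon/2)$-flat in $B_R$. Then
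\begin{align*}
-\sgn(\tau)\,g(\mu,0)\ge\eta\abs{\tau}^{5/2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $C$ have deficit at most $\eta\rho^5$. It is $\epsilon$-flat in $B_{R-\rho}(0,\tau)$, because $\epsilon R^2/2+\rho^2\le\epsilon(R-\rho)^2$. For $\rho\le r\le R-\rho$ we have $B_r(0,\tau)\subset B_{r+\rho}$ and $r+\rho\le2r$. Lemma \ref{lem:regularity} therefore applies, and gives $\abs{u_C(0)-\tau}<\abs{\tau}$. So all such sets contain the origin if $\tau<0$, and all omit it if $\tau>0$.
\end{proof}

Call a charge $N$ \emph{quiet} if it satisfies the following two conditions.
\begin{itemize}
\item[(Q1)] $\pnorm{N}{B_r}$ is finite for all $r$, and is $o(r^5)$ as $r\to\infty$.
\item[(Q2)] For all rational $a$ and $\rho>0$, there are arbitrarily large positive and negative integers $c$ such that $\pnorm{N}{B_r(c,a)}\le\eta r^5/4$ for all $r\ge\rho$.
\end{itemize}
The next lemma shows that, near a quiet noise, $g$ is almost unaffected by what happens far away.

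\begin{lemma}\label{lem:locality}
Let $N$ be quiet, $T>0$ and $z\in\R^2$. There is $M\ge4$, and for each $\gamma>0$ there are $R_0$ and $\zeta>0$, with the following property. Let $R\ge R_0$ and $\abs{\tau}\le T$. Call a charge $\mu$ admissible if it is bounded above, if $\pnorm{\mu-m_\tau-N}{B_R}\le\zeta$, and if all its sets of deficit at most $M$ are $(3\epsilon/4)$-flat in $B_R$. Then any two admissible charges $\mu,\mu'$ satisfy
\begin{align*}
\abs{g(\mu,z)}\le M-1,\qquad\abs{g(\mu,z)-g(\mu',z)}\le\gamma .
\end{align*}
\end{lemma}

\begin{proof}
Write $z=(s_0,y_0)$. We will take $\zeta\le1$.

\emph{Step 1: the bound on $g$.} For $r\le R$,
\begin{align*}
\pnorm{\mu-m_0}{B_r}\le1+8Tr^3+\pnorm{N}{B_r}.
\end{align*}
Choose $r_1$ such that the right side is at most $\eta r^5$ for all $r\ge r_1$, and such that $\abs{s_0}\le r_1/4$ and $\abs{y_0-s_0^2}<\epsilon r_1^2$. Require $R_0\ge2r_1$. By Lemma \ref{lem:regularity}, a set $C$ of deficit at most $1$ is $(\epsilon/2)$-flat in $B_{r_1}$.

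For any $C$ that is $(\epsilon/2)$-flat in $B_r$, splicing with $a=0$, $b=r/8$ and $c_2=-c_1=r/2$ defines the sets
\begin{align}\label{def:flip}
C_\pm\equiv C[s^2\pm\epsilon r^2].
\end{align}
Their lower boundaries equal $s^2\pm\epsilon r^2$ on $[-r/4,r/4]$. With $r=r_1$, the set $C_-$ contains $z$ and $C_+$ omits it. Hence $\abs{g(\mu,z)}\le1+2\pnorm{\mu}{B_{r_1}}\le M-1$, where
\begin{align*}
M\equiv4+2\sup_{\abs{\tau}\le T}\pnorm{m_\tau+N}{B_{r_1}}.
\end{align*}

\emph{Step 2: two windows.} Take a rational $\rho\in(0,1)$ with $203\rho^5\le\gamma$, and put $\zeta=\eta\rho^5/2$. Choose finitely many rationals $a$ such that every $\tau\in[-T,T]$ is within $\eta\rho^2/32$ of one of them. For each $a$, choose $c_1<s_0<c_2$ as in (Q2), with $\abs{c_i-s_0}\ge2\vee(M/\eta)^{1/5}$. Take $R_0$ so large that (R) applies to all these pairs $(c_i,a)$, with $\epsilon'=3\epsilon/4$, $\epsilon''=\epsilon$ and $R'\ge2$.

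Fix $\tau$ and the corresponding $a$. For $\rho\le r\le R'$,
\begin{align*}
\pnorm{\mu-m_a}{B_r(c_i,a)}\le\zeta+\eta r^5/4+8r^3\abs{\tau-a}\le\eta r^5 .
\end{align*}
Let $C$ attain $V^+(\mu,z)$ or $V^-(\mu,z)$ up to $\zeta$, within the corresponding class of sets. By Step 1 its deficit is at most $M$. If $z\notin B_r(c_i,a)$, its deficit in $B_r(c_i,a)$ is at most $\zeta\le\eta r^5$. Otherwise $r\ge\abs{c_i-s_0}$, and that deficit is at most $M\le\eta r^5$. By Lemma \ref{lem:regularity}, $C$ is $(\epsilon/2)$-flat in $B_\rho(c_i,a)$ for $i=1,2$. The same holds for $\mu'$.

\emph{Step 3: exchanging arcs.} Let $C\ni z$ attain $V^+(\mu,z)$ up to $\zeta$, and let $D\not\ni z$ attain $V^-(\mu',z)$ up to $\zeta$. By Step 2, $u_C$ and $u_D$ are compatible for $a,c_1,c_2$ and $b=\rho/4$.

Put $C^\flat=C\cap\{y\ge\ell_1(s)\vee\ell_2(s)\}$, and define $D^\flat$ likewise. Each of the four removed caps lies in some $B_\rho(c_i,a)$, where $\mu$ and $\mu'$ have norm at most $25\rho^5$. By \eqref{eqn:local},
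\begin{align*}
\mu(C^\flat)+\mu'(D^\flat)\ge\mu(C)+\mu'(D)-200\rho^5 .
\end{align*}
With $F=B_R\cap\{c_1\le s\le c_2\}$, we have the exact identities
\begin{align*}
\mathbf 1_{C[u_D]}-\mathbf 1_{C^\flat}=\mathbf 1_{D^\flat\cap F}-\mathbf 1_{C^\flat\cap F}=\mathbf 1_{D^\flat}-\mathbf 1_{D[u_C]}.
\end{align*}
Since $\pnorm{\mu-\mu'}{B_R}\le2\zeta$, it follows that
\begin{align*}
\mu(C[u_D])+\mu'(D[u_C])\ge\mu(C^\flat)+\mu'(D^\flat)-4\zeta .
\end{align*}
The point $s_0$ lies between the windows, so $z\notin C[u_D]$ and $z\in D[u_C]$. Hence
\begin{align*}
V^-(\mu,z)+V^+(\mu',z)\ge V^+(\mu,z)+V^-(\mu',z)-200\rho^5-6\zeta .
\end{align*}
Thus $g(\mu,z)-g(\mu',z)\le\gamma$. Interchanging $\mu$ and $\mu'$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}

\begin{lemma}\label{lem:quiet}
Almost surely, $W+\nu$ is a quiet charge for every compactly supported finite signed measure $\nu$.
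\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal basis of $L_2(\R^2)$, and put $W^{(k)}(D)=\sum_{j\le k}W(e_j)\int_De_j$. By martingale convergence in a separable Banach space, $\pnorm{W-W^{(k)}}{B_r}\to0$ almost surely and in mean, for each $r$. Thus $W$ is a charge. By Jensen's inequality and scaling,
\begin{align*}
\E\pnorm{W-W^{(k)}}{B_r}\le\E\pnorm{W}{B_r}=r^{3/2}\,\E\pnorm{W}{B_1}.
\end{align*}
Summing over dyadic $r$ gives (Q1). With $q(N)\equiv\sup_{r\ge\rho}r^{-5}\pnorm{N}{B_r}$, it also gives $\E\,q(W-W^{(k)})\to0$.

For large $k$, the events $\{q(W-W^{(k)})\le\eta/16\}$ and $\{q(W^{(k)})\le\eta/16\}$ both have positive probability, the second because $W^{(k)}$ is a finite-dimensional centered Gaussian. They are independent, so $\Prob(q(W)\le\eta/8)>0$.

The map $\Phi_{1,0}$ preserves area, and its iterates move every bounded set to infinity. It therefore induces a mixing transformation of white noise. By the ergodic theorem, $q(W\circ\Phi_{c,a})\le\eta/8$ for infinitely many integers $c$ of each sign. Finally, $q(\nu\circ\Phi_{c,a})\to0$ as $\abs{c}\to\infty$, because $B_r(c,a)$ misses the support of $\nu$ unless $r\ge\abs{c}-O(1)$.
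\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Put $\M^L_\tau(D)\equiv\M_\tau(D\cap B_L)$. This is a charge, and $\G^L(\tau,z)=g(\M^L_\tau,z)$.

\emph{Step 1: convergence, covariance and tails.} Fix $T$ and $M$. If $\abs{\tau}\le T$ and $C$ has deficit at most $M$ for $\M_\tau^L$, then by (Q1) it has deficit $o(L^5)$ for $m_0(\cdot\cap B_L)$. Apply Lemma \ref{lem:start} with $r=L/2$, and then Lemma \ref{lem:regularity}. We obtain the following.
\begin{itemize}
\item[(F)] For every sufficiently large $R$ and then for all large $L$, every set of deficit at most $M$ for some $\M^L_\tau$ with $\abs{\tau}\le T$ is $(\epsilon/2)$-flat in $B_R$. By convexity, its lower boundary is $8R$-Lipschitz on $[-R/2,R/2]$.
\end{itemize}
So $\M^L_\tau$ is admissible in Lemma \ref{lem:locality}, with $N=W$, for all large $L$. Hence the continuous functions $\G^L(\cdot,z)$ are uniformly Cauchy on $[-T,T]$, which proves (1).

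Applying (F) to $W\circ\Phi_{c,a}$ and using (R), we see that $\M_\tau(\cdot\cap B_L(c,a))$ is also admissible for large $R$ and $L$. These boxes therefore give the same limit $\G$. Since $W\circ\Phi_{c,a}$ is white noise,
\begin{align}\label{eqn:covariance}
\big(\G(\tau+a,\Phi_{c,a}z)\big)_{\tau,z}=_d\big(\G(\tau,z)\big)_{\tau,z}.
\end{align}
By (Q1), (F) and Lemma \ref{lem:levels}, almost surely
\begin{align}\label{ineq:tails}
-\sgn(\tau)\,\G(\tau,0)\ge\eta\abs{\tau}^{5/2}\quad\text{for all large }\abs{\tau}.
\end{align}

\emph{Step 2: no ties.} Fix $z_i=(s,y_i)$ with $y_1<y_2$, and a compact interval $I$, possibly a single point. We claim that
\begin{align}\label{eqn:noties}
\Prob\Big(\min_{\tau\in I}\G(\tau,z_1)\ge0\ \text{ and }\ \min_{\tau\in I}\G(\tau,z_2)\le0\Big)=0 .
\end{align}
For a closed square $Q$ with rational corners, put
\begin{align*}
\Gamma^L_Q(\tau)\equiv\sup_{D\supset Q}\M^L_\tau(D)-\sup_{D\cap Q=\emptyset}\M^L_\tau(D),\qquad\Xi_Q\equiv\liminf_{L\to\infty}\min_{\tau\in I}\Gamma^L_Q(\tau).
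\end{align*}
The variable $\Xi_Q-W(Q)$ depends only on the noise outside $Q$. So almost surely $\Xi_Q\ne0$ for all such $Q$.

By Lemma \ref{lem:locality}, sets that nearly attain $V^+(\M_\tau^L,z_1)$ or $V^-(\M_\tau^L,z_2)$ have bounded deficit, uniformly over $\tau\in I$ and large $L$. By the Lipschitz bound in (F), there is a small random rational square $Q$ near $(z_1+z_2)/2$ that is contained in all sets of the first kind and is disjoint from all sets of the second kind. Consequently
\begin{align*}
\G^L(\tau,z_1)\wedge0\le\Gamma_Q^L(\tau)\le\G^L(\tau,z_2)\vee0,\qquad\tau\in I .
\end{align*}
On the event in \eqref{eqn:noties}, this forces $\Xi_Q=0$. The claim follows.

\emph{Step 3: the limits $\U$ and $\Z$.} If $\G(0,z)>0$, then $z\in D_L$ for all large $L$. If $\G(0,z)<0$, then $z\notin D_L$ for all large $L$. Fix $s$. By (F), the sequence $u_{D_L}(s)$ is eventually bounded. By \eqref{eqn:noties} with $I=\{0\}$, for any rational $y_1<y_2$, either all maximizers eventually have $u_{D_L}(s)>y_1$, or all eventually have $u_{D_L}(s)\le y_2$. So the sequence converges, to a limit that does not depend on the choice of maximizers. Convergence at rational $s$ and convexity give (2).

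Using \eqref{eqn:noties} once more, for each fixed $z=(s,y)$ we have almost surely
\begin{align}\label{eqn:sign}
y>\U(s)\ \Rightarrow\ \G(0,z)>0,\qquad y<\U(s)\ \Rightarrow\ \G(0,z)<0 .
\end{align}
Thus $\G$ determines $\U$, and \eqref{eqn:covariance} shows that $\U(s)-s^2$ is stationary.

Let $Z=\inf\{\tau:\G(\tau,0)\le0\}$ and $Z'=\inf\{\tau:\G(\tau,0)<0\}$. These are finite by \eqref{ineq:tails}, and $Z\le Z'$. For $y>0$, apply \eqref{eqn:noties} to $z_1=0$, $z_2=(0,y)$ and $I\uparrow(-\infty,a]$, and then use \eqref{eqn:covariance}:
\begin{align*}
\Prob(Z'\ge a)\le\Prob\big(\G(\tau,z_2)>0\text{ for all }\tau\le a\big)=\Prob(Z>a-y).
\end{align*}
Letting $y\downarrow0$ gives $\Prob(Z'\ge a)\le\Prob(Z\ge a)$ for all $a$, so $Z=Z'$ almost surely. The zero set of $\Sb$ is $[Z,Z']$. Together with \eqref{ineq:tails}, this proves (3).

\emph{Step 4: $\U(0)$ and $\Z$ have no atoms.} Fix $a$. A convex function has a second-order expansion at almost every point, and all but countably many points of a set of reals are accumulation points of it. So at almost every $s$ with $\U(s)=s^2+a$, we have $\U(s')=s'^2+a+o((s'-s)^2)$ as $s'\to s$. By Fubini's theorem and stationarity, $\{\U(0)=a\}$ agrees up to a null set with
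\begin{align*}
E\equiv\{\U(s)=a+s^2+o(s^2)\text{ as }s\to0\}.
\end{align*}

Consider the caps $F_r=\{\U(s)\le y\le a+r^2\}$. Intersecting $D_L$ with a half plane cannot increase $\M_0$. By (F) and the continuity of $W$, this gives $\M_0(F_r)\ge0$ for all $r$. Let $\Psi_r(s,y)=(rs,a+r^2y)$. On $E$, as $r\downarrow0$, the sets $\Psi_r^{-1}F_r$ eventually lie in $B_2$ and converge in measure to $F_*=\{s^2\le y\le1\}$.

Now $r^{-3/2}W\circ\Psi_r$ is white noise. By continuity there is $\gamma>0$ such that the event
\begin{align*}
A_r\equiv\big\{W(\Psi_rD)\le-r^{3/2}\text{ for all convex }D\subset B_2\text{ with }\abs{D\triangle F_*}\le\gamma\big\}
\end{align*}
has a positive probability that does not depend on $r$. So $\limsup_kA_{1/k}$ has positive probability. It is determined by the noise in any neighborhood of $(0,a)$, so its probability is one. Since $m_0(F_r)=O(r^3)$ on $E$, this event is incompatible with $E$. Thus $\Prob(\U(0)=a)=0$.

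By \eqref{eqn:covariance} and \eqref{eqn:sign}, it follows that
\begin{align*}
\Prob(\Z=\tau)\le\Prob(\G(\tau,0)=0)\le\Prob(\U(0)=-\tau)=0 .
\end{align*}

\emph{Step 5: $\K$ has no atoms.} We have $\K=2\abs{\Theta}$, where
\begin{align*}
\Theta\equiv\int_0^\infty\Sb_+-\int_{-\infty}^0\Sb_- .
\end{align*}
Let $\Delta_j$ be the disc of radius $1/j$ about the origin, and put $\phi_j(D)=\abs{D\cap\Delta_j}/\abs{\Delta_j}$. A subscript $\lambda$ indicates that $W$ is replaced by $W+\lambda\phi_j$, which is allowed by Lemma \ref{lem:quiet}. Write $\G(\tau)=\G(\tau,0)$. Since $0\le\phi_j\le1$, we have $\abs{\G_\lambda-\G}\le\abs{\lambda}$ and $\abs{\Sb_\lambda-\Sb}\le\abs{\lambda}$.

It suffices to prove that almost surely, for some $j$,
\begin{align}\label{ineq:increase}
\Theta_\lambda>\Theta\quad\text{for all small }\lambda>0 .
\end{align}
Indeed, $W-W(\Delta_j)\phi_j$ is independent of the Gaussian variable $W(\Delta_j)$. Given the former, consider the values of $W(\Delta_j)$ at which \eqref{ineq:increase} holds and $\Theta$ equals a prescribed number. They are isolated from the right, hence countable.

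Choose $T>\abs{\Z}$ such that $\G\ge\Sb(0\wedge\Z)+1$ on $(-\infty,-T]$. Take $M$ from Lemma \ref{lem:locality} with $z=0$, and $R\ge2$ from (F). Let $\theta\le1/2$ be the fraction of $\Delta_1$ covered by the cone $\{y\ge8R\abs{s}\}$. We first show that for each $\gamma\in(0,1)$ there is $j$ such that
\begin{align}\label{ineq:push}
\G_\lambda(\tau)\ge\G(\tau)+\theta\lambda\quad\text{if }\abs{\tau}\le T,\ \abs{\G(\tau)}\ge\gamma,\ 0\le\lambda\le\gamma/2 .
\end{align}

Let $C$ be as in (F), and define $C_\pm$ by \eqref{def:flip} with $r=R$. The sets with lower boundaries $(1-p)u_C+pu_{C_\pm}$ differ from $C$ only in $B_R$, by an area of at most $8pR^3$. By uniform continuity, a small $p$ makes the resulting change in $\M_\tau^L$ at most $\gamma/4$. If $\partial C$ meets $\Delta_j$, then $\abs{u_C(0)}\le(1+8R)/j$. For large $j$, one of the two modified sets then contains the origin and the other omits it.

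Fix such a $j$, and take $L$ so large that $\abs{\G^L(\tau,0)}>3\gamma/4$. Then no set of deficit at most $\gamma/2$ has a boundary point in $\Delta_j$. Consider the effect of adding $\lambda\phi_j$ to $\M^L_\tau$.
\begin{itemize}
\item If $\G(\tau)>0$, all these sets contain $\Delta_j$, so $V^+$ increases by $\lambda$. A convex set that omits the origin covers at most half of $\Delta_j$, so $V^-$ increases by at most $\lambda/2$.
\item If $\G(\tau)<0$, all these sets miss $\Delta_j$, so $V^-$ is unchanged. By (F), sets that nearly attain $V^+$ cover a fraction $\theta$ of $\Delta_j$, so $V^+$ increases by at least $\theta\lambda$.
\end{itemize}
Letting $L\to\infty$ proves \eqref{ineq:push}.

Now let $\tau$ lie between $0$ and $\Z$, with $\abs{\Sb(\tau)}\ge2\gamma$. For $\tau'\le\tau$, either $\G(\tau')\ge\Sb(\tau)+\gamma$, or \eqref{ineq:push} applies to $\tau'$. Hence $\Sb_\lambda(\tau)\ge\Sb(\tau)+\theta\lambda$. Let $l_\gamma$ be the length of $\{\abs{\Sb}<2\gamma\}$. Off this set, $\Sb_\lambda$ and $\Sb$ have the same sign. Therefore
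\begin{align*}
\Theta_\lambda-\Theta\ge\lambda\big\{\theta(\abs{\Z}-l_\gamma)-l_\gamma\big\}.
\end{align*}
Here $\theta$ does not depend on $\gamma$, $\Z\ne0$ by Step 4, and $l_\gamma\to0$ as $\gamma\downarrow0$ by (3). This proves \eqref{ineq:increase}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:limit} and \ref{thm:pivot}}\label{section:mainproof}

Put $\alpha_n=J\omega_n^{5/2}$, so that $n\alpha_n\omega_n=t_0$. Define
\begin{align}\label{def:mun}
\mu_{n,\tau}(D)&\equiv\alpha_n^{-1}H_n(T_nD,\,t_0+\omega_n\tau),\\
\G_n(\tau,z)&\equiv g(\mu_{n,\tau},z)=\alpha_n^{-1}G_n(t_0+\omega_n\tau,\,T_nz).\nonumber
\end{align}
The next lemma contains everything we need from the sampling model. Inner and outer probabilities are understood where necessary.

\begin{lemma}\label{lem:sample}
The samples and $W$ can be placed on one probability space so that the following hold, for some $r_*>0$ and $\beta\in(0,\epsilon]$, with $R_n\equiv r_*\omega_n^{-1/2}$.
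\begin{enumerate}
\item For all $T$ and $R$, $\sup_{\abs{\tau}\le T}\pnorm{\mu_{n,\tau}-\M_\tau}{B_R}\to_p0$.
\item There are events $\Omega_n(\rho)$, with $\lim_{\rho\to\infty}\liminf_n\Prob(\Omega_n(\rho))=1$, on which
\begin{enumerate}
\item $\pnorm{\mu_{n,\tau}-m_\tau}{B_r}\le\eta r^5/32$ whenever $\rho\vee\sqrt{\abs{\tau}}\le r\le R_n$;
\item for $\abs{\tau}\le(\beta R_n)^2$, every set of deficit at most $(\beta R_n)^5$ for $\mu_{n,\tau}$ is $(\epsilon/2)$-flat in $B_{R_n}$.
\end{enumerate}
\item The infimum of $\G_n(\tau,0)$ over those $\tau\le-(\beta R_n)^2$ at which it is defined tends to infinity in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu_{n,\tau}(D)=\int_Dh_{n,\tau}+W_n(D)$, where
\begin{align*}
h_{n,\tau}=\omega_n^{-1}(f_0\circ T_n-t_0)-\tau,\qquad W_n(D)=\alpha_n^{-1}(\Prob_n-P)(T_nD).
\end{align*}
By \eqref{eqn:expansion} there is a non-decreasing function $\psi$ with $\psi(0+)=0$ such that
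\begin{align}\label{ineq:drift}
\sup_{B_r}\abs{h_{n,\tau}-(y-s^2-\tau)}\le\psi(r\omega_n^{1/2})\,r^2\quad\text{for }\abs{\tau}\le r^2 .
\end{align}
Choose $r_*\le1$ so small that $\psi(2r_*)\le\eta/512$, that $r_*^2<t_0$, and that $t_0/2\le f_0\le2t_0$ on $x_0+AB_{2r_*}$.

We use the bracketing maximal inequality \cite[Theorem 2.14.2]{VW}. It bounds the expected supremum of $\sqrt n\,\abs{\Prob_n-P}$ by a constant times the bracketing entropy integral times the $L_2(P)$ norm of the envelope. For convex subsets of $T_nB_r$ with $r\le2R_n$, the normalized entropy integral is uniformly bounded, by affine invariance. The squared norm of the envelope is of order $\omega_n^{3/2}r^3$. Hence
\begin{align}\label{ineq:noise}
\E\pnorm{W_n}{B_r}\le C_1r^{3/2}\quad\text{for }r\le2R_n,
\end{align}
with $C_1$ independent of $n$ and $r$.

The covariance of $W_n(D)$ and $W_n(D')$ tends to $\abs{D\cap D'}$, since $t_0J\omega_n^{3/2}=n\alpha_n^2$. The Lindeberg condition holds because $n\alpha_n\to\infty$. By the bracketing central limit theorem for classes changing with $n$ \cite[Theorem 2.11.23]{VW}, $W_n\rightsquigarrow W$ uniformly on the convex subsets of every box. The almost sure representation theorem \cite[Theorem 1.10.4]{VW} and \eqref{ineq:drift} now give (1).

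Summing \eqref{ineq:noise} over dyadic $r$ shows that $\pnorm{W_n}{B_r}\le\eta r^5/64$ for all $r\in[\rho,R_n]$, outside an event of probability $O(\rho^{-7/2})$. Together with \eqref{ineq:drift}, this gives (2a).

For (2b), choose $\beta\le\epsilon$ with $\beta^5\le\beta_0/2$. For any law with a density, $\sup_{C\in\cC}\abs{(\Prob_n-P)(C)}\to_p0$ \cite{Rao}. Therefore $\sup_{\cC}\abs{W_n}=o_{\mathbf P}(R_n^5)$. Unimodality gives $\sup_C\int_Ch_{n,\tau}=\int(h_{n,\tau})_+$. By \eqref{ineq:drift}, Lemma \ref{lem:start} applies to $h_{n,\tau}$ with $r=R_n$, and it yields (2b).

For (3), let $t_1=t_0-\beta^2r_*^2$, and take a disc about $x_0$ on which $f_0\ge(t_0+t_1)/2$. A convex set that omits $x_0$ misses half of this disc. At every level $t\in[0,t_1]$, its population excess mass is therefore below the supremum by at least a fixed $c>0$. Hence $\inf_{t\le t_1}G_n(t,x_0)\ge c-o_{\mathbf P}(1)$, while $\alpha_n\to0$.
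\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:limit} and \ref{thm:pivot}]
Fix $T$, $z$ and $\gamma>0$. Lemma \ref{lem:locality} with $N=W$ gives finite random variables $M$ and $R_0$, and a constant $\zeta$. Choose a constant $R$ with $16T\le\eta R^2$, so large that $\liminf_n\Prob(\Omega_n(R))\ge1-\gamma$. Enlarge it so that, with probability at least $1-\gamma$, we have $R\ge R_0$, $\eta R^5\ge M$, and (F) holds for this $R$.

On the intersection of these events, Lemma \ref{lem:sample}(2) and Lemma \ref{lem:regularity} show that, for large $n$, all sets of deficit at most $M$ for $\mu_{n,\tau}$ with $\abs{\tau}\le T$ are $(\epsilon/2)$-flat in $B_R$. By Lemma \ref{lem:sample}(1), these charges are therefore admissible with probability at least $1-2\gamma-o(1)$. Compare them with $\M^L_\tau$ using Lemma \ref{lem:locality}, and let $L\to\infty$. Since $\gamma$ is arbitrary,
\begin{align}\label{eqn:gapconv}
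\sup_{\abs{\tau}\le T}\abs{\G_n(\tau,z)-\G(\tau,z)}\to_p0 .
\end{align}

For every large $R$, the set $T_n^{-1}\hat C_n(t_0)$ is flat in $B_R$ on $\Omega_n(R)$. It contains $z$ if $\G_n(0,z)>0$, and omits $z$ if $\G_n(0,z)<0$. By \eqref{eqn:gapconv} and \eqref{eqn:sign}, $\hat u_n(s)\to_p\U(s)$ for each $s$. Convexity makes this convergence uniform on compact intervals.

By Lemma \ref{lem:levels}, on $\Omega_n(\rho)$ we have
\begin{align*}
\G_n(\tau,0)\ge\eta\rho^5\quad\text{for }-(\beta R_n)^2\le\tau\le-\rho^2 .
\end{align*}
Lower levels are covered by Lemma \ref{lem:sample}(3). Together with \eqref{eqn:gapconv} and \eqref{ineq:tails}, this shows that
\begin{align*}
\Sb_n(\tau)\equiv\alpha_n^{-1}S_n(t_0+\omega_n\tau)\to_p\Sb(\tau)
\end{align*}
uniformly on compact intervals. These functions are non-increasing, and $\Sb$ changes sign at its only zero. Hence
\begin{align*}
Z_n\equiv\omega_n^{-1}(\hat f_n(x_0)-t_0)=\inf\{\tau:\Sb_n(\tau)\le0\}\to_p\Z .
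\end{align*}
This proves Theorem \ref{thm:limit}.

For each fixed $a$,
\begin{align*}
\Lambda_n(t_0+\omega_na)=2\int_a^{Z_n}\Sb_n(\tau)\,\frac{t_0}{t_0+\omega_n\tau}\dd\tau\ \to_p\ 2\int_a^{\Z}\Sb(\tau)\dd\tau .
\end{align*}
The case $a=0$ gives the limit $\K$, and continuity of its law gives the coverage. By Proposition \ref{prop:limit}(3), the right side tends to infinity as $\abs{a}\to\infty$. Choose $a>0$ such that, with probability at least $1-\gamma$, we have $\abs{\Z}<a$ and the limits at both $\pm a$ exceed $c_\delta$. Since $\Lambda_n$ is monotone on each side of $\hat f_n(x_0)$, the length bound holds with $\mathfrak g=2a$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Let $\tilde f_n=f_0\wedge(t_0-\omega_n)$ on the half plane $T_n\{y<1\}$, and $\tilde f_n=f_0$ elsewhere. Each set $\{\tilde f_n>t\}$ is $\{f_0>t\}$ or its intersection with a half plane, so it is convex.

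The set $\{\tilde f_n\ne f_0\}$ is convex and contains $x_0$. For large $n$ it does not meet $T_n\partial B_2$, by \eqref{eqn:expansion}, so it lies in $T_nB_2$. On this set $0\le f_0-\tilde f_n\le3\omega_n$. Hence
\begin{align*}
\int\big(f_0^{1/2}-\tilde f_n^{1/2}\big)^2\le9\omega_n^2\cdot64J\omega_n^{3/2}/t_0=576/n,\qquad\int\tilde f_n=1-O(n^{-5/7}).
\end{align*}
The unimodal density $f_n=\tilde f_n/\int\tilde f_n$ therefore satisfies
\begin{align*}
\limsup_nn\int\big(f_0^{1/2}-f_n^{1/2}\big)^2\le576,\qquad f_0(x_0)-f_n(x_0)=(1+o(1))\,\omega_n .
\end{align*}
The Hellinger affinity of the two product laws is eventually bounded below by an absolute constant. Le Cam's two-point inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hausdorff}}

\begin{proof}
The set $C_0$ is bounded, since it is convex with non-empty interior and finite area. Assumption \ref{assump:density} holds at every $x_0\in\partial C_0$, with a uniform remainder and with $A$ and $A^{-1}$ uniformly bounded. So $r_*$ and $\beta$ in Lemma \ref{lem:sample} can be chosen independently of $x_0$. Statement (2b) of that lemma then holds for all $x_0$ simultaneously, with probability tending to one.

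Talagrand's inequality for bounded empirical processes \cite[Theorem 3.3.9]{GN} and \eqref{ineq:noise} give, for $r\le2R_n$ and $x\ge1$,
\begin{align*}
\Prob\big(\pnorm{W_n}{B_r}>C_2(r^{3/2}\sqrt x+x\,n^{-2/7})\big)\le e^{-x}.
\end{align*}
Take $x=2\log n$, and apply a union bound over dyadic $r\ge1$ and over $n$ equally spaced points $x_0\in\partial C_0$. For a large constant $C_3$, statement (2a) then holds at all these points with $\rho=\rho_n\equiv C_3(\log n)^{1/7}$, with probability tending to one.

By Lemma \ref{lem:regularity}, at each of these points $\hat C_n(t_0)$ contains $T_n(0,\rho_n^2)$ and omits $T_n(0,-\rho_n^2)$. So every disc of radius $d_n\equiv C_4(\log n/n)^{2/7}$ centered on $\partial C_0$ meets both $\hat C_n(t_0)$ and its complement.

By convexity, $C_0$ lies within distance $d_n$ of $\hat C_n(t_0)$. In particular $\hat C_n(t_0)$ contains a fixed disc $\Delta\subset C_0$ for large $n$. Suppose it also contained a point at distance $C_5d_n$ from $C_0$. For large $C_5$, the convex hull of that point and $\Delta$ would contain a disc of radius $d_n$ centered on $\partial C_0$, a contradiction. Being connected, $\hat C_n(t_0)$ therefore lies within distance $C_5d_n$ of $C_0$.
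\end{proof}

\section{Proofs in Section \ref{section:regression}}

\subsection{Proof of Theorem \ref{thm:regression}}

\begin{proof}
Put $\alpha_n=\pi(x_0)J\omega_n^{5/2}$, so that $n\alpha_n\omega_n=\sigma^2(x_0)$, and define $\mu_{n,\tau}$ by \eqref{def:mun}. We verify Lemma \ref{lem:sample}. Now
\begin{align*}
\mu_{n,\tau}(D)=\int_Dh_{n,\tau}+W_n(D)-\omega_n\tau\,W_n'(D),
\end{align*}
where, with $\pi=0$ outside $\mathcal X$,
\begin{align*}
h_{n,\tau}&=\big\{\omega_n^{-1}(f_0\circ T_n-t_0)-\tau\big\}\,(\pi\circ T_n)/\pi(x_0),\\
W_n(D)&=\alpha_n^{-1}(\Prob_n-P)\big[(Y-t_0)\mathbf 1_{X\in T_nD}\big],\\
W'_n(D)&=\alpha_n^{-1}(\Prob_n-P)\mathbf 1_{X\in T_nD}.
\end{align*}
The bound \eqref{ineq:drift} holds by continuity of $\pi$ at $x_0$. Choose $r_*\le1$ with $\psi(2r_*)\le\eta/512$, and so small that on $x_0+AB_{2r_*}$ the functions $\pi$ and $\sigma^2$ are bounded away from $0$ and $\infty$, and the conditional third moment is bounded.

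Brackets for convex sets give brackets for the weighted class, on treating $(Y-t_0)_+$ and $(Y-t_0)_-$ separately. So \eqref{ineq:noise} holds for both $W_n$ and $W_n'$. The covariance of $W_n$ tends to that of $W$, because $\sigma^2(x_0)\pi(x_0)J\omega_n^{3/2}=n\alpha_n^2$. The third moment bound gives the Lindeberg condition. The factor $\omega_n\abs{\tau}$ tends to zero for bounded $\tau$, and is at most $1$ for $\abs{\tau}\le R_n^2$. Statements (1) and (2a) now follow as before.

The measure $\E[(1+\abs{Y})\mathbf 1_{X\in\cdot}]$ is finite and absolutely continuous, with bounded support. So $\cC$ has finite bracketing numbers for it, and
\begin{align*}
\sup_{C\in\cC,\ t\in\R}\frac{\abs{H_n(C,t)-\int_C(f_0-t)\pi}}{1+\abs{t}}\to_p0 .
\end{align*}
Quasi-concavity gives $\sup_C\int_C(f_0-t)\pi=\int(f_0-t)_+\pi$, and (2b) follows from Lemma \ref{lem:start}. With $t_1$ as before, the half disc argument gives a population loss of at least $c(1+\abs{t})$ at every level $t\le t_1$. This proves (3).

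The rest of Section \ref{section:mainproof} uses only Lemma \ref{lem:sample}. Its last identity becomes
\begin{align*}
\Lambda_n(t_0+\omega_na)=\frac{2\sigma^2(x_0)}{\hat\sigma^2}\int_a^{Z_n}\Sb_n(\tau)\dd\tau,
\end{align*}
which has the same limit.
\end{proof}

\end{document}
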